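# ROUTEWIDTH: A Polynomial-Time versus W[1]-Hard Dichotomy for Causal Relevance in Decision-Tree Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce a property of directed acyclic graphs (DAGs) called routewidth, which measures treewidth along one directed path at a time. We use it to classify the problem of deciding whether one variable of a causal model is causally relevant to another. Our variables are bit strings with private exogenous inputs, and our equations are decision trees. First, we show that the problem is W[1]-hard on every recursively enumerable class of DAGs of unbounded routewidth. Then we show that it is polynomial on every class of bounded routewidth. The same dichotomy holds for tabular equations when out-degree is bounded. The algorithm comes from a Courcelle-type counting theorem that bounds the treewidth of each path separately and assumes no decomposition of the whole graph. Finally, we show that routewidth never exceeds layerwidth or bandwidth, and that it can be at most 3 while layerwidth, bandwidth and treewidth are all unbounded.

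## 1 INTRODUCTION

Galles and Pearl [10] call a variable $X$ causally relevant to a variable $Y$ if, in some context and under some intervention, changing $X$ changes $Y$. The same kind of dependence underlies the definition of actual cause given by Halpern and Pearl [13]. Deciding relevance is NP-complete [9]. Eiter and Lukasiewicz [8] obtained tractable cases of causal reasoning by cutting the causal diagram into a chain of small blocks. Hopkins [15] turned their decomposition into a DAG metric, layerwidth, and showed that a DAG of layerwidth $w$ has treewidth at most $2w-1$.

Thus bounded layerwidth, although it is defined using the directions of the arcs, stays within bounded treewidth. Can direction take us further? Is there a DAG metric that says exactly when a basic causal query is tractable? Can the tractable diagrams be recognized efficiently?

We answer these questions for relevance between two single variables, using a metric that we call *routewidth*. We consider models with private exogenous inputs, unrestricted finite domains of bit strings, and decision-tree equations. Assuming FPT $\neq$ W[1], relevance is polynomial on a recursively enumerable class of diagrams if and only if the class has bounded routewidth. For tabular equations we prove the same statement for classes of bounded out-degree. For each fixed $t$, routewidth at most $t$ can be recognized in polynomial time.

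The main difficulty lies in the algorithm. Relevance is witnessed by a directed path, and bounded routewidth makes any one path easy to test. However, there can be exponentially many paths, and they may need unrelated tree decompositions. A dynamic program that joins two partial paths also cannot afford to remember which variables each has used. We let the program overlook interactions between the parts, and cancel the resulting errors with terms of negative weight. The outcome is a general counting theorem for paths in DAGs (Theorem 5).

The closest earlier work is that of Angluin et al. on learning circuits by intervention [1, 2]. We use their test path lemma. They obtain polynomial learning algorithms for bounded fan-in and bounded *shortcut width*, and a hardness result for unrestricted topologies, but no classification. Paths avoiding forbidden pairs are known to be tractable for special arrangements of the pairs [16] and for very thin layered DAGs [11].

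Among general theorems, Courcelle's [5] bounds the treewidth of the whole input. Madhusudan and Parlato [18] apply tree automata to machines whose runs have bounded treewidth. There a run creates its own edges, whereas here we must account for every edge that the input places between vertices of a path. The theorem of de Oliveira Oliveira [19] counts unions of paths, without these induced edges. Our cancellation is related to the signed homomorphism counts of [6] and to Savický's work on branching programs with few repeated tests [21].

Section 2 gives the definitions, Section 3 the lower bound, and Section 4 the algorithm, with applications to actual causes and to learning. Section 5 compares routewidth with other metrics.

## 2 STRUCTURAL CAUSAL MODELS AND ROUTES

Let $G$ be a DAG with vertex set $V$. A *causal model over $G$* treats each $v\in V$ as a variable ranging over the bit strings of some length, given in unary. It also gives $v$ a private exogenous bit string $U_v$ and an equation $F_v$. The equation is a decision tree whose internal nodes test single bits of $U_v$ or of parents of $v$, and whose leaves carry values of $v$. An equation may ignore some parents.

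A model is *tabular* if each equation is a complete table over $U_v$ and the parents that it uses. Tables are a special case of decision trees. Tables over other finite domains are covered by giving some values several binary codes.

A *context* $u$ assigns values to all the $U_v$. An *intervention* $w$ replaces the equations of a set $W$ of variables by constants. We write $Y_{xw}(u)$ for the value of $Y$ when, in addition, $X$ is set to $x$.

**RELEVANCE($\mathcal C$)**
INSTANCE: A DAG $G$ in the class $\mathcal C$, a causal model over $G$, and distinct variables $X,Y$.
QUESTION: Are there a context $u$, an intervention $w$ on a subset of $V\setminus\{X,Y\}$, and values $x,x'$ such that $Y_{xw}(u)\neq Y_{x'w}(u)$?

A *route* is a directed path of $G$. The *family* of a vertex consists of the vertex and its parents. Two distinct vertices are *linked* if their families intersect, that is, if one is a parent of the other or they have a common parent. Let $L$ be the undirected graph of links, and let $L[P]$ be its subgraph induced by a route $P$. Writing $\mathrm{tw}$ for treewidth, we define the *routewidth* of $G$ as

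$$\mathrm{rw}(G)=\max_P\ \mathrm{tw}(L[P]).$$

Our main result follows from Theorems 4 and 10 below.

**Theorem 1** *Assume FPT $\neq$ W[1], and let $\mathcal C$ be a recursively enumerable class of DAGs. Then RELEVANCE($\mathcal C$) is solvable in polynomial time if and only if $\mathcal C$ has bounded routewidth. If $\mathcal C$ has bounded out-degree, the same equivalence holds for tabular models.*

Routes enter through the test path lemma of [1, 2], which we prove in the form that we need. For fixed $u,x,x'$, say that $w$ *distinguishes* if $Y_{xw}(u)\ne Y_{x'w}(u)$. We call the two resulting assignments *worlds*.

**Lemma 2** *Every distinguishing intervention extends to a distinguishing intervention on $V\setminus P$, for some route $P$ from $X$ to $Y$, under which every variable of $P$ differs between the two worlds.*

**Proof** Take a maximal distinguishing extension, and let $R$ be the set of variables it leaves unassigned, including $X$ and $Y$. Every variable of $R$ differs between the worlds, since otherwise we could fix it at its common value. Hence it is reachable from $X$ in $G[R]$. It also reaches $Y$ in $G[R]$, since otherwise we could fix it without affecting $Y$.

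Suppose that neither of $A,B\in R$ reaches the other in $G[R]$. Then neither is $X$ or $Y$, and fixing one does not affect the other. Let $a$ be the value of $A$ in world $x$, and $b$ the value of $B$ in world $x'$. Suppressing the context and the extension,

$$Y_x=Y_{xa}=Y_{x'a}=Y_{x'ab}=Y_{xab}=Y_{xb}=Y_{x'b}=Y_{x'}.$$

The second, fourth and sixth equalities hold by maximality. The others fix a variable at a value that it already has. This contradicts $Y_x\ne Y_{x'}$. So reachability orders $R$ totally, and consecutive elements are joined by arcs. ∎

## 3 COMPLEXITY RESULTS

We first show that large routewidth has only two sources. For a route $P$, let $G_P$ be the undirected graph on $P$ and its parents whose edges are the arcs with head on $P$.

**Lemma 3** *If no vertex has more than $m$ children on $P$, and $\mathrm{tw}(G_P)\le r$, then $\mathrm{tw}(L[P])<(r+1)(m+1)$.*

**Proof** In each bag of a tree decomposition of $G_P$ of width at most $r$, replace each vertex $z$ by the at most $m+1$ vertices of $P$ whose families contain $z$. Linked vertices of $P$ now share a bag. The bags containing $v\in P$ form a subtree, because the family of $v$ is connected in $G_P$. ∎

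The excluded grid theorem [20] states that each planar graph is a minor of every graph of sufficiently large treewidth. Apply it to a wall, a planar graph of maximum degree 3 with the $k\times k$ grid as a minor. A graph with a minor of maximum degree 3 contains a subdivision of that minor. By Lemma 3, for every $k\ge2$, a class of unbounded routewidth therefore contains a DAG $G$ with a route $P$, from $X$ to $Y$ say, of one of two kinds:

- A *fan route*: some vertex $z\notin P$ has $\binom k2$ children in $P\setminus\{X\}$.
- A *wall route*: $G_P-X$ has a subgraph $J$ of maximum degree 3 with a $k\times k$ grid minor.

To obtain $z\notin P$ in the first case, start the route at the first child of $z$ on it. If the class has bounded out-degree, Lemma 3 gives a wall route for every $k$.

We reduce from the following problem, which is W[1]-complete with parameter $k$ [7].

**CLIQUE**
INSTANCE: A simple graph $\Gamma$ on $n$ vertices, and an integer $k\geq 2$.
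QUESTION: Does $\Gamma$ have $k$ pairwise adjacent vertices?

We may assume that $n$ is a power of two. Our model passes a signal down $P$ through a sequence of tests. Each variable of $P$ has a *signal* bit, and $X$ consists of this bit alone. Other variables may have a *data* field. The equations of $X$ and of all variables off $P$ are constant.

For $v\in P\setminus\{X\}$, the data field copies $U_v$. The signal of $v$ is the conjunction of the preceding signal and a test on $U_v$ and the data of some parents.

We claim that $X$ is relevant to $Y$ exactly when some assignment of the data passes all the tests. Given such an assignment, supply it by the context on $P$ and by intervention off $P$. The signal of $Y$ then equals $X$.

Conversely, under any context and intervention, all data agree in the two worlds. So $Y$ can differ only in its signal. Working backwards, every variable of $P\setminus\{X\}$ is free of intervention, passes its test, and receives a signal that differs between the worlds. The data therefore pass all the tests, proving the claim.

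For a fan route, let the data of $z$ be a list of $k$ vertices of $\Gamma$. Each of the $\binom k2$ children tests one pair of entries for adjacency, using a decision tree with $O(n^2)$ leaves. The tests can all be passed exactly when $\Gamma$ has a $k$-clique.

For a wall route, we use a grid encoding in the manner of Grohe, Schwentick and Segoufin [12]. Let $Q_{ij}$ be the connected subset of $J$ that is contracted to grid point $(i,j)$. The data of each vertex of $Q_{ij}$ is a pair $(a,b)$ of vertices of $\Gamma$, subject to the following conditions:

- If $i=j$ then $a=b$. If $i\ne j$ then $ab$ is an edge of $\Gamma$.
- The ends of an edge of $J$ inside $Q_{ij}$ carry equal pairs.
- The ends of an edge of $J$ between $Q_{ij}$ and $Q_{i,j+1}$ have equal first entries.
- The ends of an edge of $J$ between $Q_{ij}$ and $Q_{i+1,j}$ have equal second entries.

Each of these edges is an arc with head in $P\setminus\{X\}$. The head tests the condition on the edge, together with the first condition at both ends. The tests pass exactly when each row $i$ has a common first entry $a_i$, each column $j$ has common second entry $a_j$, and $a_1,\dots,a_k$ form a clique. Each equation reads its exogenous input and at most four parents, each of $O(\log n)$ bits. Hence it has a table of size $n^{O(1)}$.

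We find $G$, $P$ and the fan or wall by enumerating $\mathcal C$, in time that depends only on $k$. For bounded out-degree we search only for walls. This proves the following.

**Theorem 4** *If $\mathcal C$ is recursively enumerable and has unbounded routewidth, then RELEVANCE($\mathcal C$) is W[1]-hard when parameterized by the size of the DAG. If $\mathcal C$ also has bounded out-degree, this holds for tabular models.*

## 4 COMPUTATION

We begin with a problem that makes no mention of causality. Let $G$ be a DAG on $n$ vertices, let $H$ be any simple undirected graph on the same vertices, and let $s,e$ be vertices. For a route $P$, let $H_P$ be $H[P]$ together with the edges of $P$ itself.

Fix an integer $t\ge1$ and a sentence $\varphi$ of monadic second-order logic (MSO) about graphs. Such a sentence may quantify over vertices and sets of vertices. Let $\omega$ give each nonempty set of at most $t+1$ vertices a weight in a commutative ring. Cliques below are nonempty and need not be maximal.

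**Theorem 5** *Suppose that $\mathrm{tw}(H_P)\le t$ for every route $P$ from $s$ to $e$. Then*

$$Z=\sum_{\substack{P\text{ from }s\text{ to }e\\ H_P\models\varphi}}\ \ \prod_{K\text{ a clique of }H_P}\omega(K)$$

*can be computed with $f(t,\varphi)\,n^{t+3}$ ring operations, for a computable function $f$.*

For example, let $H$ list forbidden pairs, let $\omega$ be 0 on these pairs and 1 elsewhere, and let $\varphi$ be true. Then $Z$ counts the routes that contain no forbidden pair. Pairs that do not cross in a topological order fall under the case $t=2$.

The proof sums over descriptions of routes. A *shape* is a graph $S$ on $\{1,\dots,m\}$, for some $m$, in which each edge is either *solid* or a *ghost*. Each pair $\{i,i+1\}$ is required to be a solid edge, and is called a *step*. The treewidth of a shape takes both kinds of edges into account.

A *placement* of $S$ is a map $h:\{1,\dots,m\}\to V$ such that:

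- $h(1)=s$ and $h(m)=e$;
- $(h(i),h(i+1))$ is an arc of $G$ for each $i<m$;
- every edge of $S$ other than a step is mapped to an edge of $H$.

Since $G$ is acyclic, $h$ is injective and traces a route. Nothing is required of the non-edges of $S$. This makes placements easy to count, but it allows a shape to omit edges of $H_P$.

For a ring element $g$, define the *weight* of a placement as

$$g^{\text{number of ghosts of }S}\prod_{K\text{ a clique of the solid graph}}\omega(h(K)),$$

with $g^0=1$. Call $S$ *admissible* if it has treewidth at most $t$ and its solid graph satisfies $\varphi$. Let $Z_t(g)$ be the total weight of all placements of admissible shapes.

**Lemma 6** *Under the hypothesis of Theorem 5, $Z=Z_t(-1)$.*

**Proof** Fix $P$. The shapes placed on $P$ are obtained by declaring each non-step edge of $H_P$ solid, ghost or absent. Each is a subgraph of $H_P$, so each has treewidth at most $t$.

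Now fix the solid graph, and let $D$ be the set of remaining edges of $H_P$. Summing over the choice of ghosts gives the factor $\sum_{D'\subseteq D}(-1)^{|D'|}$, which vanishes unless $D$ is empty. Only the solid graph $H_P$ survives, and it contributes the term of $P$ in $Z$. ∎

This cancellation requires that every shape be counted exactly once. A shape has many tree decompositions, so we must select one. We use the recursion of Arnborg, Corneil and Proskurowski [3], breaking ties by the order of the route. See [4] for a related use of elimination trees in MSO.

For a nonempty connected set $C$ of vertices of a shape $S$, let $\partial C$ be its set of neighbors outside $C$. Let $S_C$ be $S[C\cup\partial C]$ with $\partial C$ completed to a clique. Call $C$ *good* if $\mathrm{tw}(S_C)\le t$. Contracting $C$ in $S_C$ gives a clique, so a good set has $|\partial C|\le t$.

**Lemma 7** *Every good set $C$ contains a vertex $v$ such that all components of $S[C\setminus\{v\}]$ are good.*

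**Proof** Take a chordal completion $S^*$ of $S_C$ of treewidth at most $t$, and a perfect elimination order of $S^*$ that ends with the clique $\partial C$. Let $v$ be the last vertex of $C$ in this order.

Each $z\in\partial C$ is joined to $v$ by a path whose interior lies in $C\setminus\{v\}$. That interior is eliminated before both ends, so $vz$ is an edge of $S^*$. Thus $\partial C\cup\{v\}$ is a clique of $S^*$. This clique contains $\partial C'$ for every component $C'$ of $S[C\setminus\{v\}]$, so $S_{C'}$ is a subgraph of $S^*$. ∎

For a shape of treewidth at most $t$, the whole vertex set is good. Starting from it, we define the *canonical tree* recursively. The root for a good set $C$ is the least vertex $v$ satisfying Lemma 7. Its subtrees are those of the components of $S[C\setminus\{v\}]$, ordered by their least elements.

The nodes of this tree are the vertices of $S$. Let $C_v$ consist of $v$ and its descendants, and put $B_v=\{v\}\cup\partial C_v$. We need three properties.

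1. For each child $c$ of $v$ we have $\partial C_c\subseteq B_v$. Hence $B_v$ consists of $v$ and at most $t$ of its ancestors.
2. A node $v$ has at most $t+2$ children. They correspond to components of $S-B_v$, and deleting $B_v$ cuts the path of steps into at most $t+2$ pieces.
3. For each clique $K$ there is exactly one $v\in K$ with $K\subseteq B_v$. Indeed, adjacent vertices stay in one component until one of them is removed. So $K$ lies on a branch of the tree, and $v$ is its lowest vertex.

Number the elements of $B_v$ in increasing order, and call these numbers the *slots* of $v$. The *label* of $v$ records:

- the graph $S[B_v]$ on the slots, marking each edge as a step, another solid edge, or a ghost;
- the *own slot*, which holds $v$, and whether $v$ is the first or last vertex of $S$;
- for each child $c$, in order, the set of slots that hold $\partial C_c$.

The labels come from a finite alphabet depending only on $t$. The *code* of $S$ is its labelled canonical tree with the names of the nodes erased.

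**Lemma 8** *Distinct shapes have distinct codes. From $t$ and $\varphi$ one can compute a deterministic bottom-up tree automaton that accepts exactly the codes of admissible shapes.*

**Proof** We first decode. The own slot of a node denotes that node. The $j$th of its other slots denotes the same vertex as the $j$th slot in the set that its parent lists for it. Following this rule upward resolves every slot. By property 3, every edge is recorded at the own slot of its lower end. The steps, directed by the order of the slots, then give the numbering of the vertices. So the code determines the shape.

On an arbitrary labelled tree, the relation "slot $i$ of $v$ denotes $z$" is definable in MSO. One quantifies over $t+1$ sets of nodes, which record the current slot along the branch from $v$ to $z$. Hence the decoded edge relations are definable. So is the vertex order, which is the transitive closure of the steps.

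The predicate "$C$ is good" is also definable. The graphs of treewidth at most $t$ are characterized by a finite list of excluded minors, computable from $t$ [17]. Containing a fixed minor is an MSO property, and $S_C$ is definable from $C$.

We can therefore write an MSO sentence asserting the following:

- All slots resolve, and the decoded structure is a shape. Its vertex set is good, and its solid graph satisfies $\varphi$.
- Each node $v$ is the least vertex of its subtree whose removal from that vertex set leaves only good components. The subtrees of its children are these components, in order.
- Each label is the one prescribed above for the decoded shape.

By induction from the root, this sentence holds exactly on codes of admissible shapes. Finally, every MSO sentence on finite ordered trees with bounded branching and a finite alphabet can be effectively converted to an equivalent deterministic bottom-up automaton [22]. ∎

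**Lemma 9** *For arbitrary $G$ and $H$, the value $Z_t(g)$ can be computed with $f(t,\varphi)\,n^{t+3}$ ring operations.*

**Proof** Let $\lambda$ be a label, and let $\gamma$ assign a vertex of $G$ to each slot. Put $\mathrm{loc}(\lambda,\gamma)=0$ unless $\gamma$ takes the recorded steps to arcs, takes the other recorded edges to edges of $H$, and takes the own slot to $s$ if it is marked first and to $e$ if it is marked last. Otherwise, let $\mathrm{loc}(\lambda,\gamma)$ be the product of a factor $g$ for each ghost at the own slot and a factor $\omega(\gamma(K))$ for each solid clique $K$ containing the own slot.

Let $\tau$ be a labelled tree with root label $\lambda$, subtrees $\tau_1,\dots,\tau_d$, and corresponding slot sets $I_1,\dots,I_d$. Let $\beta$ be a tuple of vertices, one for each slot other than the own slot. Define

$$\mathrm{val}(\tau,\beta)=\sum_{\gamma}\mathrm{loc}(\lambda,\gamma)\prod_{i=1}^d\mathrm{val}(\tau_i,\gamma|_{I_i}),$$

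where $\gamma$ ranges over the $n$ extensions of $\beta$ to the own slot. The value is zero for tuples of the wrong length.

If $\tau$ is the code of $S$, then expanding $\mathrm{val}(\tau,\emptyset)$ chooses an image for every vertex of $S$ once. Every edge is checked, and by property 3 every ghost and every solid clique is charged once. So this value is the total weight of the placements of $S$.

Let $T[q,j,\beta]$ be the sum of $\mathrm{val}(\tau,\beta)$ over all trees with $j$ nodes on which the automaton reaches state $q$. Because the automaton is deterministic,

$$T[q,j,\beta]=\sum_{\lambda(q_1,\dots,q_d)\to q}\ \sum_\gamma \mathrm{loc}(\lambda,\gamma)\sum_{j_1+\dots+j_d=j-1}\ \prod_{i=1}^dT[q_i,j_i,\gamma|_{I_i}].$$

The first sum ranges over transitions whose label has $|\beta|+1$ slots. We fill the table for $j=1,\dots,n$. For each transition there are at most $n^{t+1}$ tuples $\gamma$. For each of them, the convolutions cost $O(tn^2)$ operations over all $j$, if partial convolutions are stored.

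Shapes with more than $n$ vertices have no placements. Hence $Z_t(g)$ is the sum of $T[q,j,\emptyset]$ over accepting $q$ and $j\le n$. ∎

Lemmas 6 and 9 prove Theorem 5. Each intermediate value is a sum over at most $(cn)^n$ choices of trees and vertex images, where $c$ depends only on $t$ and $\varphi$. The computation therefore takes polynomial time in the bit model when $g\in\{0,-1\}$ and the weights are monomials of polynomially bounded degree in $\mathbb Z[\xi,\xi^{-1}]$. From now on $\varphi$ is true.

**Theorem 10** *For a causal model of size $N$ over a DAG of routewidth at most $t$, relevance can be decided, and a witness found, in time $f(t)N^{O(t)}$ for a computable $f$.*

**Proof** For each bit $j$ of each variable $z$, introduce two Boolean unknowns $z_j$ and $z'_j$, one for each world. For each exogenous bit introduce a single unknown.

A *state* of a variable $v\ne X$ is an ordered pair of leaves of $F_v$. It asserts the tests and the output of the first leaf on the unprimed unknowns, and those of the second leaf on the primed unknowns. Discard states that contradict themselves, and states of $Y$ whose two outputs agree. Give $X$ one state, which asserts nothing.

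Form $\hat G$ and $\hat H$ from $G$ and $L$ by replacing each variable by its states. Two states are joined by an arc, or an edge, whenever their variables are. There are $O(N^2)$ states. A route $\hat P$ of $\hat G$ projects to a route $P$ of $G$, and $\hat H_{\hat P}$ is isomorphic to $L[P]$. So Theorem 5 applies.

Call a route $\hat P$ from the state of $X$ to a state of $Y$ *consistent* if its assertions can be satisfied with $z=z'$ for all $z\notin P$. A satisfying assignment supplies a context, values $x,x'$, and an intervention on $V\setminus P$. By induction along $P$, each equation reaches the two chosen leaves, so $Y$ differs between the worlds. Conversely, Lemma 2 turns any witness of relevance into a consistent route.

All assertions are literals, so consistency can fail in only two ways:

1. Two states on $\hat P$ give opposite values to the same unknown.
2. For some $z\notin P$ and some $j$, one state on $\hat P$ gives $z_j$ a value, and a state on $\hat P$, possibly the same one, gives $z'_j$ the opposite value.

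We count these failures by integer costs $c(K)$, initially zero. For each contradictory pair of states of distinct variables, add 1 to the cost of the pair.

Next consider states $p,q$ that are equal or belong to distinct variables. For each common parent $z$ on which they disagree across the worlds as in case 2, add 1 to $c(\{p,q\})$. Also subtract 1 from $c(\{p,q,r\})$ for every state $r$ of $z$. A route through $p$ and $q$ thereby pays 1 if $z\notin P$, and 0 otherwise.

Every set that receives a cost is a clique of $\hat H$, and the costs are polynomially bounded. The total cost of a route is nonnegative, and is zero exactly when the route is consistent.

Apply Theorem 5 with $\omega(K)=\xi^{c(K)}$, once for each state of $Y$. The constant coefficients count the consistent routes. To find one, delete states one at a time, keeping each deletion that leaves a consistent route. ∎

This completes the proof of Theorem 1. The same table recognizes the tractable diagrams.

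**Theorem 11** *For $t\geq1$, whether an $n$-vertex DAG has routewidth at most $t$ can be decided in time $f(t)n^{t+O(1)}$. The problem is NP-hard when $t$ is part of the input.*

**Proof** Take $H=L$ and $\omega=1$. Then $Z_t(0)$ counts the pairs consisting of a route $P$ from $s$ to $e$ and a subgraph of $L[P]$ that contains $P$ and has treewidth at most $t$.

If $\mathrm{tw}(L[P])>t$, delete its non-step edges one at a time. Each deletion lowers the treewidth by at most one, and we end with a path. So some subgraph has treewidth exactly $t+1$. It follows that $\mathrm{rw}(G)\le t$ if and only if $Z_{t+1}(0)=Z_t(0)$ for all $s,e$. Lemma 9 computes both sides.

For hardness, take a graph $\Gamma$ on $m\ge2$ vertices and add $m$ universal vertices. The result $\Gamma'$ has treewidth $\mathrm{tw}(\Gamma)+m$ and a Hamiltonian path alternating between old and new vertices. Direct this path, and replace each other edge by a new common parent of its ends. The links on the path form $\Gamma'$. A route contains at most one of the new parents, which is linked only to two adjacent vertices. So the routewidth equals $\mathrm{tw}(\Gamma')$, and deciding treewidth is NP-hard [3]. ∎

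We now turn to actual causes. Fix a context in which $X=x$ and $Y=y$. Following Hitchcock [14], call a route $P$ from $X$ to $Y$ *weakly active* if some intervention on $V\setminus P$ leaves all values on $P$ unchanged, while an additional change of $X$ changes $Y$.

In the original definition of Halpern and Pearl [13], $X=x$ *causes* $Y=y$ if there are an intervention $w$ and a value $x'$ such that $Y_{x'w}\ne y$ and $Y_{xwz}=y$. The latter must hold for every $z$ that fixes some of the remaining variables at their actual values.

**Theorem 12** *On DAGs of bounded routewidth, the existence of a weakly active route can be decided in polynomial time. So can the original Halpern–Pearl relation "$X=x$ causes $Y=y$", for single variables $X$ and $Y$, if all variables are Boolean and all equations are nondecreasing in their parents.*

**Proof** In Theorem 10, let the state of $X$ assert $X=x$ in the first world. Keep only states that agree with the given context and whose first output is the actual value. The consistent routes now project onto exactly the weakly active routes.

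A weakly active route always witnesses Halpern–Pearl causation, since fixing variables at values they already have changes nothing.

Conversely, take a witness $w,x'$ in a monotone Boolean model. Monotonicity gives $x=y$, and by symmetry we may assume both are 1. Extend $w$ by fixing at 0 every remaining variable whose actual value is 0. Then $Y=1$ in world $x$ by the definition, and $Y=0$ in world $x'$ by monotonicity. Lemma 2 gives a route whose variables all have actual value 1. Each differs between the worlds, so by monotonicity each is 1 in world $x$. The route is weakly active. ∎

Our last application is to learning by value injection [1, 2]. The learner is given $G$ and the domains, including those of the $U_v$. Each equation is an unknown table over $U_v$ and all parents of $v$. An *experiment* chooses a context and an intervention that leaves $Y$ free, and reveals only $Y$. The learner must output a model that answers every experiment correctly. Unlike the learners of [1, 2], it knows the diagram.

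**Theorem 13** *Assume FPT $\ne$ W[1], and let $\mathcal C$ be a recursively enumerable class of bounded in-degree and out-degree. Models over a given DAG of $\mathcal C$ can be learned deterministically, in time polynomial in the total size of their tables, if and only if $\mathcal C$ has bounded routewidth.*

**Proof** Suppose that routewidth is bounded. Only $Y$ and its ancestors matter. Read the table of $Y$ directly, and process its ancestors in reverse topological order. We maintain the invariant that substituting the equations learned so far for the true ones changes no answer.

Consider a row $r$ of the next variable $v$. Call values $a,b$ *separated* if setting $v=a$ and setting $v=b$ give different answers in some experiment that agrees with $r$ and fixes all topologically earlier variables. By the invariant, this depends only on learned equations. Substitute $r$ into them, and replace $v$ by a bit selecting $a$ or $b$. Theorem 10 then decides separation and finds such an experiment.

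Run this experiment with $v$ free. Its answer excludes at least one of $a,b$ as the true entry in row $r$. Repeat until no two remaining candidates are separated, and choose any of them. The true entry is among the remaining candidates. Since the earlier variables in any experiment can be fixed at the values they take, our choices preserve the invariant.

Conversely, take a wall instance from Section 3. Its full tables have polynomial size because in-degree is bounded. Let $M_0$ and $M_1$ be the models in which the equation of $X$ is the constant 0 and 1, respectively. They agree on all experiments exactly when $X$ is irrelevant to $Y$.

Run the learner, evaluating each experiment in both models. If the answers ever differ, $X$ is relevant. Otherwise the learner's output is correct for both models, so $X$ is irrelevant. A polynomial learner would thus give FPT $=$ W[1]. ∎

## 5 COMPARISON WITH OTHER DAG PROPERTIES

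A layer decomposition [8, 15] partitions a DAG into blocks $T^0,\dots,T^k$. We need only one of its properties: the parents of a vertex of $T^i$ either all lie in $T^i$ or all lie in $T^{i+1}$ (see Theorem 8 of [15]). Layerwidth is the least possible size of the largest block. Routewidth turns out to be controlled by the depth of the blocks, however large they are.

**Theorem 14** *If $G$ has a layer decomposition in which every route inside a block has at most $d$ vertices, then $\mathrm{rw}(G)\le d$. In particular, routewidth is at most layerwidth. It is also at most bandwidth.*

**Proof** Block indices never increase along a route $P$, so $P$ meets each block in a segment of at most $d$ vertices. Make a bag from each segment and the next vertex of $P$, if there is one.

Suppose that $p$ precedes $v$ on $P$ and is linked to it. Let $T^i$ contain the parents of $v$. It contains the predecessor of $v$ on $P$, so $v$ is in the bag of $T^i$. The vertex $p$ is a member of $T^i$ or a child of one, so its block index is at most $i$. It comes no later than the predecessor of $v$, so its index is exactly $i$. Thus the bags form a path decomposition of $L[P]$ of width at most $d$.

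Finally, if a topological order keeps every parent within distance $b$ of its children, then it keeps linked vertices within distance $b$. Hence $\mathrm{tw}(L)\le b$. ∎

As in [15], the treewidth of a DAG is that of its moral graph. Its shortcut width [1] is the largest number of ancestors of a vertex that are parents of descendants of that vertex.

**Theorem 15** *A DAG of treewidth $r$ and out-degree at most $\Delta$ has routewidth less than $(r+1)(\Delta+1)$. No bound in terms of $r$ alone exists. In the other direction, there are bounded-degree DAGs of routewidth at most 3 whose treewidth, layerwidth, bandwidth and shortcut width are all arbitrarily large.*

**Proof** The first claim follows from Lemma 3. For the second, add to a directed path a common parent of all its vertices. The treewidth is 2, but all vertices lie on one route and are pairwise linked.

For the last claim, take disjoint sets $A_1,\dots,A_d,B_1,\dots,B_d$ of any sizes. Allow arbitrary arcs from $A_i$ to $A_{i+1}$, from $A_i$ to $B_i$, and from $B_{i+1}$ to $B_i$. This is the pattern of an encoder and a decoder with skip connections.

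Call $A_i\cup B_i$ level $i$. A route has at most two vertices on each level, and linked vertices lie on equal or adjacent levels. Bags made from two consecutive levels show that routewidth is at most 3.

Place a large grid, which is bipartite, between $A_1$ and $A_2$. This makes treewidth large, and hence also layerwidth [15] and bandwidth. Add a separate route $a_1,\dots,a_d,b_d,\dots,b_1$ with $a_i\in A_i$, $b_i\in B_i$ and all the arcs $a_i\to b_i$. The shortcut width at $a_d$ is then at least $d-1$. ∎

## 6 DISCUSSION

Hopkins [15] asked which DAG problems can profit from a layered structure. For causal relevance, Theorem 14 shows that the blocks need only be shallow, and Theorem 10 shows that no decomposition of the whole diagram is needed. For decision-tree models and recursively enumerable classes, bounded routewidth cannot be relaxed unless FPT $=$ W[1]. Theorem 5 applies equally to other problems that seek a directed path whose vertices interact.

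Some questions remain open. For tabular models of unbounded out-degree, the wall construction still gives hardness when $\mathrm{tw}(G_P)$ is unbounded. We have not classified the classes in which $\mathrm{tw}(G_P)$ is bounded but routewidth is not. Our lower bounds use growing domains and a free choice of context, so they do not show that Theorem 12 is tight. Lastly, the automaton of Lemma 8 makes $f(t)$ very large, and a practical algorithm would need a more direct way to select one decomposition of each shape.
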